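# Near-Linear Inapproximability of Scheduling for LLM Inference with KV Cache Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** During Large Language Model (LLM) inference, the Key-Value (KV) cache of a request grows with every token it generates. Jaillet et al. (2025) modeled the resulting scheduling problem and gave a polynomial-time algorithm, MC-SF. Its total latency is within a constant factor of the hindsight optimum when requests have equal prompts, need at most half the memory each, and arrive together.

We show that essentially no guarantee survives once the last assumption is removed. First, it is NP-hard to approximate the hindsight optimum of $n$ requests within $n^{1-\varepsilon}$, although MC-SF trivially achieves the ratio $n$. This holds even if all prompts consist of one token, output lengths agree up to a factor $1+o(1)$, every request needs a vanishing fraction of the memory, and arrivals are periodic and known in advance. The strongest bound previously available was $n^{1/2-\varepsilon}$. Second, under the same restrictions, it is PSPACE-complete to decide whether a periodic workload can be served with bounded latency. Third, we construct workloads that can be served with polynomial latency but for which every periodic schedule of bounded latency has exponential period.

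**Keywords:** LLM inference, scheduling, hardness of approximation, stability

## 1 Introduction

An LLM server generates responses one token at a time and processes many requests in each batch. Each active request keeps a cache entry for every token it has read or written, and releases these entries when it completes. The scheduler must choose starting times so that the growing caches always fit in a memory of size $M$.

**The benchmark.** Jaillet et al. (2025) compare schedulers with the *hindsight optimum*, the least total end-to-end latency achievable when the whole input is known. Their Theorem 4.3 gives a constant ratio for Memory Constrained Shortest First (MC-SF) when requests arrive together. For arbitrary arrivals, their Theorem 4.1 gives a lower bound of $\Omega(\sqrt n)$ for deterministic online algorithms, which D'Ambrosio (2026) improved to $\Omega(n)$.

**Our focus.** Both lower bounds let the algorithm commit to a request that fills the memory and then surprise it with short requests. They leave several ways to extend the positive result: one could randomize, forecast the arrivals, or assume that requests are small and similar. We show that all of these together do not help a polynomial-time algorithm by even a factor $n^{\varepsilon}$.

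**Importance.** Jaillet et al. argue, in their Appendix A.2, that memory growth separates their model from classical scheduling. Our results quantify this separation. If all requests held the same fixed amount of memory, the problem would be total flow time on identical machines. That problem has an $O(\sqrt n)$-approximation (Geng et al., 2025), and its stability is decided by comparing load with the number of machines. Growth raises the approximation exponent to $1$ and makes stability PSPACE-complete.

### 1.1 Results Roadmap

**Inapproximability.** Theorem 3.1 rules out the ratio $n^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$, and the ratio $n/(\log n)^C$ under the Exponential Time Hypothesis. Proposition 3.2 gives the upper bound $n$.

**Stability and throughput.** Theorem 3.3 shows that bounded latency is PSPACE-complete and that the long-run throughput of a request mix has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.

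**Exponential periods.** Theorem 3.4 is an unconditional lower bound for periodic schedules.

**One construction.** All three results follow from Theorem 3.5, proved in Section 4. To keep the memory exactly full, the requests completing in each round must release exactly what the other requests are about to take. We choose the output lengths so that these equations can be satisfied for a long time only by solving a given Boolean formula. If the formula has no solution, memory is wasted at a positive rate and the queue grows linearly.

### 1.2 Related Work

**Flow Time Scheduling.** Kellerer et al. (1999) proved that non-preemptive total flow time on one machine is NP-hard to approximate within $n^{1/2-\varepsilon}$. Their bound transfers to the KV cache model by taking prompts of size $M/2$. To our knowledge it is the strongest earlier inapproximability bound for this model. Like them, we amplify a small shortfall with a long stream of arrivals. For $m$ identical machines, Leonardi and Raz (2007) gave an $O(\sqrt{n/m}\log(n/m))$-approximation, and Geng et al. (2025) removed the logarithm.

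**Latency in LLM Inference.** For simultaneous arrivals, better constants and more general guarantees are due to Wang et al. (2025), Feng et al. (2026), Kong et al. (2026) and Bao (2026). Exact optimization of one finite burst is NP-hard (Wang et al., 2025; Bao, 2026), also with identical prompts (Bradanini and Tettamanti, 2026). The linear bound of D'Ambrosio (2026) is unconditional, but it concerns only deterministic online algorithms and uses prompts of size $M/2$.

**Stability in LLM Inference.** A system is unstable if memory-time is requested faster than it is supplied, and can be stabilized slightly below that rate when requests are small (Nie et al., 2026; see also Dong and Cao, 2026; Bao, 2026). For identical requests, Wu et al. (2026) compute the exact sustainable rate and attain it with evenly spaced starts. Our results show that, for nearly identical requests, neither an efficient formula nor a short period can be expected.

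**Techniques.** Periodic satisfiability and its PSPACE-hardness are due to Orlin (1981). Balanced orientation of weighted graphs is a known hard problem (see Bodlaender et al., 2022). Encoding several equations in the digits of a number is standard (Garey and Johnson, 1979), and forcing equality through sums of squares goes back to Behrend (1946). The new ingredients are the rigidity of full memory (Lemma 4.1) and a clock that operates when any output length may be used any number of times (Sections 4.3 and 4.4).

## 2 Model

We use the model of Jaillet et al. (2025), with one worker of memory $M$ and exact output lengths. All numbers are integers written in unary, so our hardness results hold in the strong sense.

**Request Processing.** Request $i$ has arrival time $a_i\ge 0$, prompt size $s_i\ge1$ and output length $o_i\ge1$, with $s_i+o_i\le M$. If it starts at time $u\ge a_i$, it is active in rounds $u+1,\dots,u+o_i$ and holds $s_i+t-u$ units of memory in round $t$. It completes at time $c_i=u+o_i$. A *schedule* assigns starting times so that the total memory $m_t$ is at most $M$ in every round. Round $t$ is *full* if $m_t=M$.

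**Near-Uniform Requests.** Fix any prompt size $s\ge1$, for example $s=1$. An input is *near-uniform* if
$$s_i=s\ \text{ for all } i,\qquad o_{\max}-o_{\min}\le\sqrt{o_{\min}},\qquad s+o_{\max}\le\sqrt M .$$
Such inputs satisfy all hypotheses of Theorem 4.3 of Jaillet et al. other than simultaneous arrival. The *volume* $\operatorname{vol}(o)=so+o(o+1)/2$ of a request is its memory summed over its rounds. In a near-uniform input, every volume is at most $M$.

**Arrival Process.** A *workload* $(M,T,\mathcal W)$ releases requests with the multiset $\mathcal W$ of output lengths at each of the times $0,T,2T,\dots$. We write $\operatorname{vol}(\mathcal W)$ for the volume of one release and $\mathcal I_q$ for the finite instance formed by the first $q$ releases.

**Evaluation Metrics.** The total end-to-end latency of a schedule is $\sum_i(c_i-a_i)$. Its minimum on an instance $\mathcal I$ is the hindsight optimum $\mathrm{OPT}(\mathcal I)$. A schedule of a workload has *bounded latency* if $\sup_i(c_i-a_i)<\infty$. The *throughput* of $(M,\mathcal W)$ is $\limsup_q q/t_q$, where $t_q$ is the least time needed to complete $q$ copies of $\mathcal W$ that are all available at time $0$.

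## 3 Hardness of the Hindsight Optimal Benchmark

**Theorem 3.1.** *Fix $s\ge1$ and $\varepsilon\in(0,1)$, and consider near-uniform instances $\mathcal I_q$ with $n$ requests.*

1. *It is NP-hard to approximate $\mathrm{OPT}$ within $n^{1-\varepsilon}$, even if $M\le n^\varepsilon$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds a schedule with expected total latency at most $n^{1-\varepsilon}\,\mathrm{OPT}$.*
3. *Under the Exponential Time Hypothesis, there is a constant $C$ such that no polynomial-time algorithm approximates $\mathrm{OPT}$ within $n/(\log n)^C$ for all large $n$.*

The only consequence of the hypothesis (Impagliazzo and Paturi, 2001) that we use is that 3-SAT on $r$ variables has no $2^{o(r)}$-time algorithm. The theorem applies in particular to efficient online algorithms. It is nearly tight by the following observation, which D'Ambrosio (2026) makes for a serial policy.

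**Proposition 3.2.** *With exact output lengths, MC-SF is $n$-competitive.*

*Proof.* MC-SF never leaves the worker empty while a request waits. Hence each latency is at most $\sum_i o_i\le\mathrm{OPT}$. ∎

**Theorem 3.3.** *Fix $s\ge1$. Deciding whether a near-uniform workload has a schedule of bounded latency is PSPACE-complete. Unless $\mathrm P=\mathrm{NP}$, the throughput of near-uniform inputs has no fully polynomial-time approximation scheme.*

A schedule has *period* $\Pi$ if, for all large $t$, it starts the same multiset of output lengths at times $t$ and $t+\Pi$.

**Theorem 3.4.** *Fix $s\ge1$. For every $r\ge2$ there is a near-uniform workload of size $r^{O(1)}$ that can be served with maximum latency $r^{O(1)}$, but for which every periodic schedule of bounded latency has period at least $2^r$.*

**Periodic formulas.** A *periodic formula* $\Phi$ has variables $x$ and a primed copy $x'$ of each. A clause is a triple of literals, and it is satisfied if their values are not all equal. A *run of length $\ell$* is a sequence of assignments $\alpha_0,\dots,\alpha_\ell$ such that $(x,x')=(\alpha_j,\alpha_{j+1})$ satisfies every clause for each $j<\ell$. An *infinite run* is such a sequence indexed by $\mathbb Z$.

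**Theorem 3.5.** *Fix $s\ge1$. From a periodic formula $\Phi$ one can compute in polynomial time a near-uniform workload $(M,T,\mathcal W)$ and an integer $L$ with*
$$\operatorname{vol}(\mathcal W)\ge TM,\qquad \max\{9,M,|\mathcal W|\}\le L\le|\Phi|^{O(1)},$$
*such that the following hold.*

*(a) If $\Phi$ has an infinite run, the workload has a schedule in which every latency is at most $L$.*

*(b) Let $\ell\ge1$, and consider any schedule whose output lengths occur in $\mathcal W$, with arbitrary multiplicities. If it has $\ell L$ consecutive full rounds, then $\Phi$ has a run $\alpha_0,\dots,\alpha_\ell$. If, in addition, the multiset of lengths completing at time $t$ is $\Pi$-periodic over these rounds and $\Pi\le\ell$, the run can be chosen with $\alpha_\Pi=\alpha_0$.*

We first derive the three main theorems. Suppose that $\Phi$ has no run of length $\ell$. By (b), the requests completed by time $t$ have volume at most $tM-\lfloor t/(\ell L)\rfloor$. Those released by time $t$ have volume at least $tM$, and each has volume at most $L$. So every schedule of the workload satisfies
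$$\#\{i: a_i\le t<c_i\}\ \ge\ \frac1L\Big\lfloor\frac{t}{\ell L}\Big\rfloor. \tag{1}$$
The same holds for every schedule of $\mathcal I_q$ when $t<q$.

*Proof of Theorem 3.1.* Lemma A.1 turns a 3-SAT instance into a periodic formula that has an infinite run if the instance is satisfiable, and no run of length $1$ otherwise. Apply Theorem 3.5 and take $q=\kappa L$ for an integer $\kappa\ge2$. Then $\kappa\le n\le\kappa L^2$.

In the satisfiable case, $\mathrm{OPT}(\mathcal I_q)\le nL\le\kappa L^3$. In the other case, summing (1) over $0\le t<q$ gives
$$\mathrm{OPT}(\mathcal I_q)\ge\kappa(\kappa-1)/2\ge\kappa^2/4.$$
The ratio of these two thresholds is $\kappa/(4L^3)\ge n/(4L^5)$.

With $\kappa=L^{\lceil6/\varepsilon\rceil}$, the instance has polynomial size, $M\le n^\varepsilon$, and the ratio exceeds $2n^{1-\varepsilon}$. This proves part 1. For part 2, accept if the schedule found has total latency below $\kappa^2/4$. This never happens on an unsatisfiable instance. By Markov's inequality, it happens with probability at least $1/2$ on a satisfiable one.

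For part 3, let the 3-SAT instance have $r$ variables, so that $L\le r^c$ for a constant $c$. Take $\kappa=2^{\lceil\sqrt r\rceil}$ and $C=10c+2$. For large $r$ we have $(\log_2n)^C\ge r^{5c+1}>4L^5$. The assumed algorithm would therefore decide 3-SAT in time $2^{O(\sqrt r)}$. ∎

*Proof of Theorem 3.3.* For any language in PSPACE, Lemma A.1 maps members to formulas with an infinite run, and non-members to formulas whose runs have bounded length. In the first case, Theorem 3.5(a) gives bounded latency. In the second, (1) shows that the backlog is unbounded, and hence so is the latency. Membership in PSPACE is proved in Appendix A.2.

For throughput, use the formulas obtained from 3-SAT. In the satisfiable case $t_q\le qT+L$, so the throughput is at least $1/T$. Otherwise $qTM\le t_qM-\lfloor t_q/L\rfloor$, so it is at most $(1-L^{-2})/T$. A fully polynomial scheme would distinguish these cases. ∎

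*Proof of Theorem 3.4.* Apply Theorem 3.5 to the $r$-bit counter of Lemma A.1. Part (a) gives polynomial latency. In any schedule of bounded latency, the long-run average of $m_t$ is $\operatorname{vol}(\mathcal W)/T\ge M$. If the schedule has period $\Pi$, all sufficiently late rounds must therefore be full. Part (b) with $\ell=\Pi$ gives a run with $\alpha_\Pi=\alpha_0$, so $2^r$ divides $\Pi$. ∎

## 4 Construction and Analysis of the Hard Workloads

This section proves Theorem 3.5. We first translate full memory into a combinatorial condition on the lengths that complete at each time. We then translate formulas into graph orientations, and finally choose lengths for which the two conditions agree.

### 4.1 The Structure of Full Memory

Our output lengths have the form $K+\xi$, where $K$ is large and $\xi$ belongs to a finite set $\Xi\subset\mathbb Z$ of *symbols*. Let $X=\max_{\xi\in\Xi}|\xi|\ge1$, and fix integers $N\ge1$ and $S$.

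- A *word* is a multiset of $N$ symbols with sum $S$.
- The triple $(\Xi,N,S)$ is *isolated* if the sum of every other multiset of $N$ symbols differs from $S$ by more than $(2s+1)N|\Xi|$.
- The *energy* of a multiset $Z$ is $\operatorname{en}(Z)=\sum_{\xi\in Z}\xi^2$.
- In a sequence of multisets $(Z_t)$, each copy of $\xi$ in $Z_t$ *lands on* $t-\xi$. A sequence of words indexed by an interval $I$ is *steady* if exactly $N$ symbols land on every $u$ with $[u-X,u+X]\subseteq I$.

Given a schedule, let $Z_t$ consist of the symbols of the requests that complete at time $t$. The symbols landing on $u$ then correspond to the requests that start at time $u-K$.

Let $Q$ be the average energy of some finite list of words, and set
$$K=1000(s+1)^2N|\Xi|X^2,\qquad M=\Big\lfloor N\operatorname{vol}(K)+\big(s+K+\tfrac12\big)S+\tfrac Q2\Big\rfloor. \tag{2}$$
All lengths lie in $[0.9K,1.1K]$, and $s\le0.1K$. Since
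$$\operatorname{vol}(K+\xi)=\operatorname{vol}(K)+\big(s+K+\tfrac12\big)\xi+\tfrac12\xi^2, \tag{3}$$
$M$ is the average total volume of the listed words, rounded down. In particular, $0.4NK^2\le M\le NK^2$.

**Lemma 4.1 (Rigidity).** *Let $(\Xi,N,S)$ be isolated.*

*(a) Let $(Z_t)_{t\in\mathbb Z}$ be steady, with long-run average energy $Q$. If requests with lengths $K+Z_t$ complete at every time $t$, then $m_t=M$ for all $t$.*

*(b) Let $W\ge2KM$. Suppose that a schedule with lengths in $K+\Xi$ has $W+6K+1$ consecutive full rounds. Then these rounds contain an interval $I$ of $W$ times on which $(Z_t)$ is a steady sequence of words with average energy within $4$ of $Q$.*

*Proof.* Let $k_t$ be the number of requests active in round $t$. Let $n_t$ and $\beta_t$ be the numbers of requests that complete and start at time $t$, so that $\delta_t:=\beta_t-n_t=k_{t+1}-k_t$. Let $\sigma_t$ be the sum of $Z_t$, and let $E_t=Kn_t+\sigma_t$ be the total length completing at time $t$.

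Completing requests release $sn_t+E_t$ units, new prompts take $s\beta_t$, and every request active in round $t+1$ takes one more. Therefore
$$m_{t+1}-m_t=k_{t+1}+s\delta_t-E_t. \tag{4}$$

In (a) we have $\delta_t=0$, so $k_t$ is constant, as is $E_t$. By (4) the bounded sequence $m_t$ has constant increments, so it is constant. Its value is the average volume completed per round. By (3), this is the number inside the floor in (2). It is an integer, so it equals $M$.

For (b), translate time so that rounds $0,\dots,W+6K$ are full, and let $I=[K,K+W)$. Within the full rounds, (4) gives
$$E_t=k_{t+1}+s\delta_t,\qquad E_{t+1}-E_t=(s+1)\delta_{t+1}-s\delta_t. \tag{5}$$

**Step 1: few requests complete at once.** Let $N^*=10(s+1)N$. We show that $n_t\le N^*$ for $0\le t\le W+5K$.

Fix $1\le t\le W+5K+1$. A request that completes in $[t,t+K/2)$ holds at least $0.4K$ units in round $t$. There are thus at most $2.5NK$ such requests, and some $u\in[t,t+K/2)$ has $n_u\le5N$. By (5),
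$$k_{u+1}=E_u-s\delta_u\le(1.1K+s)n_u\le6NK.$$
A request active in round $t$ either completes in $[t,u]$ or is active in round $u+1$. Hence $k_t\le9NK$. Using (5) again, $0.9Kn_{t-1}\le E_{t-1}\le(s+1)k_t$, which gives $n_{t-1}\le N^*$.

**Step 2: exactly $N$ requests complete at each time.** For $0\le t\le W+3K$ we have $\beta_t\le\sum_{\xi\in\Xi}n_{t+K+\xi}\le|\Xi|N^*$, and so $|\delta_t|\le|\Xi|N^*$. For consecutive times in this range, (5) gives
$$K|n_{t+1}-n_t|\le(2s+1)|\Xi|N^*+2XN^*<K.$$
Thus $n_t$ equals a constant $N'\le N^*$ on $[0,W+3K]$.

The total volume of the requests completing in $I$ differs from $\sum_{t\in I}m_t=WM$ by two boundary terms. One adds the memory these requests use before $I$. The other subtracts the memory used in $I$ by requests that complete later. Each term lies in $[0,1.1KM]$. Since $W\ge2KM$, the average volume completed per time in $I$ is within $1$ of $M$.

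Let $\bar\sigma$ and $\bar Q$ be the averages of $\sigma_t$ and $\operatorname{en}(Z_t)$ over $I$. By (2) and (3),
$$\Big|(N'-N)\operatorname{vol}(K)+\big(s+K+\tfrac12\big)(\bar\sigma-S)+\tfrac12(\bar Q-Q)\Big|\le2. \tag{6}$$
The last two summands have total absolute value at most $5KN^*X^2\le K^2/40$, whereas $\operatorname{vol}(K)\ge K^2/2$. Hence $N'=N$.

**Step 3: every $Z_t$ is a word.** On $[0,W+K]$ we now have $|\delta_t|\le N|\Xi|$. By (5), consecutive values of $\sigma_t$ differ by at most $(2s+1)N|\Xi|$. Isolation implies that $\sigma_t-S$ is always positive, always negative, or always zero on this range. In the first two cases $|\bar\sigma-S|\ge1$, and (6) gives $K\le NX^2/2+2$, which is false. So $\sigma_t=S$ throughout, and (6) gives $|\bar Q-Q|\le4$.

**Step 4: exactly $N$ requests start at each time.** Since $E_t$ is constant, (5) gives $(s+1)\delta_{t+1}=s\delta_t$ for $0\le t<W+K$. Hence $(s+1)^{W+K}$ divides $\delta_0$. As $|\delta_0|<K$, we get $\delta_0=0$, and so $\delta_t=0$ on $[0,W+K]$. Thus $\beta_{u-K}=N$ for all $u\in I$, and the sequence is steady. ∎

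### 4.2 From Formulas to Balanced Orientations

Consider a loopless graph with positive integer edge weights $w_e$ and a *shift* $\lambda(v,e)\in\{0,2\}$ for each endpoint $v$ of each edge $e$. Its *unrolling* has a vertex $(v,j)$ in each *layer* $j\in\mathbb Z$. For every edge $e$ and every $j$, it has an edge $(e,j)$ joining the two vertices $(v,j+\lambda(v,e))$ with $v\in e$.

A *choice* at $v$ assigns a bit $b_e$ to each edge $e\ni v$, subject to
$$\sum_{e\ni v}b_ew_e=\tfrac12\sum_{e\ni v}w_e.$$
We read $b_e=1$ as "$e$ points into $v$". The complement of a choice is again a choice. An *orientation* of a set of layers selects a choice at each of their vertices, so that every edge with both endpoints in these layers receives opposite bits.

**Lemma 4.2.** *From $\Phi$ one can compute in polynomial time such a graph, with degrees at most $4$ and at least one choice at every vertex, for which the following hold.*

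*(a) If $\Phi$ has an infinite run, there is an orientation of all layers in which the choices at $(v,2j)$ and $(v,2j+1)$ are always complementary.*

*(b) An orientation of layers $j_0,\dots,j_0+2\ell$ yields a run $\alpha_0,\dots,\alpha_\ell$, where $\alpha_i$ is a fixed function of the choices in layer $j_0+2i$.*

*Proof.* By adding clauses $(x,x,\neg x)$, we may assume that every variable occurs. For a variable $x$ with $d$ occurrences, primed or not, create a path $x_1,\dots,x_{2d}$ whose $i$th edge has weight $\min\{i,2d-i\}$. For each clause, create vertices $C$ and $\bar C$ joined by an edge of weight $1$.

Suppose the $i$th occurrence of $x$ lies in clause $C$. If it is positive, add unit-weight edges $x_iC$ and $x_{d+i}\bar C$. If it is negative, add unit-weight edges $x_i\bar C$ and $x_{d+i}C$. For a primed occurrence, these two *occurrence edges* have shift $2$ at their path endpoints. All other shifts are $0$.

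Consider one copy of a path. Let $F_i$ be the weight of its $i$th edge, with positive sign if the edge points to $x_{i+1}$ and negative sign otherwise. Put $F_0=F_{2d}=0$. Balance at $x_i$ says that $F_i-F_{i-1}$ is $1$ if the occurrence edge points into $x_i$, and $-1$ otherwise. The nonzero integers $F_1,\dots,F_{2d-1}$ therefore have a common sign.

It follows that the path has exactly two states. Either the first $d$ occurrence edges point out of the path and the last $d$ point in, or the reverse. Call $x$ true in the first state. An occurrence edge at $C$ then points into $C$ exactly when its literal is true. An occurrence edge at $\bar C$ points into $\bar C$ exactly when its literal is false.

Each of $C$ and $\bar C$ needs two of its four edges to point in. The edge $C\bar C$ can be oriented to achieve this exactly when one or two literals are true. This proves (b). It also shows that an infinite run orients the even layers. The odd layers form a disjoint copy of the even layers, and giving them the reversed orientation proves (a). ∎

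### 4.3 The Output Lengths

Each word will have a *phase* $p\in\{0,\dots,P-1\}$, identified by one *selector* symbol. If $p$ is a vertex of the graph, the word also contains *data* symbols that record a choice at $p$. Many copies of three *clock* symbols will force consecutive words to have consecutive phases. Steadiness will then say that the two endpoints of each edge choose opposite bits.

**Parameters.** Number the vertices $1,\dots,\nu$ and the edges $1,\dots,\mu$. Let $\pi_e=e\,(1+\max_{e'}w_{e'})$, and put
$$P=\nu+\pi_\mu+1,\quad \Lambda=20P^2,\quad N=60P^4,\quad \Delta=100sN^2P^4,\quad S=\Delta^{24}.$$
Then $P\ge5$, $P>2\mu$, and $2P$ divides $\Delta$.

The $2\mu$ numbers $\pi_e-bw_e$, for $b\in\{0,1\}$, are distinct phases. Call them *slots*, and let $\operatorname{slot}(p)$ be their indicator. Write $p^+=(p+1)\bmod P$, and set $\deg(p)=0$ if $p$ is not a vertex. Define
$$D_p=\sum_{e\ni p}\big(p-\pi_e+w_e/2\big),\qquad h(p)=\#\{p':\ p'+D_{p'}\equiv p \pmod P\},$$
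where $p'$ ranges over the phases. Each $D_p$ is an integer, because every vertex has a choice.

The following corrections will compensate for the uneven landing of data symbols and selectors.

**Claim 4.3.** *One can compute integers $y_0,\dots,y_{P-1}\in[0,8P^2]$ such that, with indices modulo $P$,*
$$y_{p+1}-2y_p+y_{p-1}=\deg(p)+1-\operatorname{slot}(p)-h(p).$$

*Proof.* Call the right side $\rho_p$. Then $\sum_p\rho_p=2\mu+P-2\mu-P=0$ and $\sum_p|\rho_p|\le4P$. Modulo $P$,
$$\sum_pp\rho_p\equiv\sum_vv\deg(v)-\sum_e(2\pi_e-w_e)-\sum_pD_p=0 .$$
So $\varphi_p=\frac1P\sum_ii\rho_i+\sum_{i\le p}\rho_i$ is an integer of absolute value at most $8P$. These integers satisfy $\sum_p\varphi_p=0$ and, cyclically, $\varphi_p-\varphi_{p-1}=\rho_p$. Define $y$ by $y_{p+1}-y_p=\varphi_p$ and $\min_py_p=0$. ∎

**Symbols.** The *filler* symbol is $0$. The clock symbols, and their multiplicities in phase $p$, are as follows.

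| Symbol | Multiplicity |
|---|---|
| $\xi_*=\Delta$ | $f_*(p)=2P\Lambda p$ |
| $\xi_+=\Delta^{11}+1$ | $f_+(p)=\Lambda p+y_p$ |
| $\xi_-=-\Delta^{11}+\Delta^{10}-1$ | $f_-(p)=\Lambda p^++y_p$ |

For each edge $e$, endpoint $v\in e$ and bit $b$, there is a data symbol
$$\xi(v,e,b)=A_v+B_e+bw_e\Delta^9+\big[v+\lambda(v,e)P-\pi_e+bw_e\big],$$
where
$$A_v=\Delta^2+v\Delta^3+v^2\Delta^4,\qquad B_e=e\Delta^5+e^2\Delta^6+e^3\Delta^7+e^4\Delta^8.$$

A *body of phase $p$* is a multiset of $N-1$ symbols consisting of

- the clock symbols with the multiplicities above;
- if $p$ is a vertex, the symbols $\xi(p,e,b_e)$, $e\ni p$, for some choice $(b_e)$ at $p$;
- fillers for the remainder.

There is room for these symbols, since $2P^2\Lambda+2P\Lambda+4<N$.

We regard the displayed expressions as polynomials in $\Delta$, and call the coefficient of $\Delta^i$ *digit $i$*. All choices at a vertex have the same value of $\sum b_ew_e$. Hence all bodies of phase $p$ have the same sum $R_p$, digit by digit. Since $P$ divides $\Delta$ and $\Lambda$,
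$$R_p\equiv D_p\pmod P. \tag{7}$$
The *selector of phase $p$* is the symbol $S-R_p$. This completes $\Xi$, and $|\Xi|\le4+4\mu+P\le4P$.

**Lemma 4.4 (Words).** *The listed symbols are distinct, and $(\Xi,N,S)$ is isolated. The words are exactly the multisets consisting of a selector and a body of the same phase.*

*Proof.* Digits have absolute value at most $P^4$ for non-selectors and at most $NP^4$ for selectors. Consider a polynomial whose digits have absolute value at most $N^2P^4$. If some digit other than digit $0$ is nonzero, its value at $\Delta$ has absolute value at least
$$\Delta-2N^2P^4>(2s+1)N|\Xi|.$$
Any two listed symbols differ in such a digit; in particular, two selectors differ in digit $1$. So the symbols are distinct.

Now take $N$ symbols whose sum is within $(2s+1)N|\Xi|$ of $S$. Their sum must agree with $S$ in every digit other than digit $0$. By digit $24$, exactly one of them is a selector, say of phase $p$. The sum of the other $N-1$ symbols then agrees with $R_p$ in digits $1$ through $11$.

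Digits $1$, $10$ and $11$ determine the multiplicities of $\xi_*$, $\xi_-$ and $\xi_+$. By digit $2$, there are exactly $\deg(p)\le4$ data symbols $\xi(v,e,b)$. By digits $3$ and $4$, they satisfy $\sum(v-p)^2=0$, so all have $v=p$. Digits $5$ through $8$ give the first four power sums of their edge numbers. By Newton's identities, each edge at $p$ therefore occurs exactly once. By digit $9$, the bits form a choice.

Thus the $N-1$ symbols form a body of phase $p$, and the total sum is exactly $S$. The converse is immediate. ∎

Repeating a single word always gives a steady sequence, so steadiness alone cannot make the phase advance. The energy, which Lemma 4.1 ties to the memory size, excludes this behavior. Put $H=2S\Lambda\Delta^{11}$.

**Claim 4.5 (Energy).** *Every word $Z$ of phase $p$ satisfies*
$$\Big|\frac{S^2-\operatorname{en}(Z)}{H}-(p-p^+)\Big|\le0.1 .$$

*Proof.* Non-selectors have absolute value at most $2\Delta^{11}$. Hence $\operatorname{en}(Z)=S^2-2SR_p+\eta$ with $0\le\eta\le8N^2\Delta^{22}\le S$. Each non-selector is within $\Delta^{10}$ of its $\Delta^{11}$ term. Since $f_+(p)-f_-(p)=\Lambda(p-p^+)$, we get $|R_p-\Lambda(p-p^+)\Delta^{11}|\le N\Delta^{10}$. The error in the claim is thus at most $N/(\Lambda\Delta)+S/H\le0.1$. ∎

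**The workload.** List two words of every phase, using complementary choices when the phase is a vertex. Their multiset union $\mathcal B$ contains each data symbol exactly once, so it does not depend on the choices used. Let $Q$ be the average energy of these $2P$ words, define $K$ and $M$ by (2), and set
$$T=2P,\qquad \mathcal W=K+\mathcal B,\qquad L=3KM.$$
All these quantities are polynomially bounded and computable in polynomial time. By (3), $M=\lfloor\operatorname{vol}(\mathcal W)/T\rfloor$. Also $T\le|\mathcal W|=2PN\le K$. The workload is near-uniform, because $2X\le\sqrt{0.9K}$ and $M\ge0.4NK^2\ge(1.2K)^2$. Finally, $\sum_p(p-p^+)=0$, so Claim 4.5 gives
$$|S^2-Q|\le0.1H. \tag{8}$$

### 4.4 Proof of Theorem 3.5

Consider a sequence of words $(Z_t)$, and let $\tau_t$ be the phase of $Z_t$. Let $\operatorname{dat}(u)$ and $\operatorname{sel}(u)$ count the data symbols and selectors that land on $u$. The fillers landing on $u$ are those of $Z_u$. Substituting their number, we see that exactly $N$ symbols land on $u$ if and only if
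$$\sum_{a\in\{*,+,-\}}\big[f_a(\tau_{u+\xi_a})-f_a(\tau_u)\big]+\big[\operatorname{dat}(u)+\operatorname{sel}(u)-\deg(\tau_u)-1\big]=0. \tag{9}$$
A word contains each data symbol and each selector at most once. So $\operatorname{dat}(u)\le4\mu$ and $\operatorname{sel}(u)\le P$, and the last bracket has absolute value at most $3P$.

We associate a time with each vertex of the unrolled graph, and two times with each edge:
$$t(v,j)=jP+v+A_v,\qquad U(e,j,b)=jP+\pi_e-bw_e-B_e-bw_e\Delta^9.$$
As $j$ varies, these run through the residue classes of $v$ and of the slot $\pi_e-bw_e$, respectively. The data symbols were chosen so that
$$t\big(v,j+\lambda(v,e)\big)-\xi(v,e,b)=U(e,j,b). \tag{10}$$
When $Z_{t(v,j)}$ has phase $v$, we regard the choice it records as the choice at $(v,j)$.

**Claim 4.6.** *Suppose that $\tau_t=t\bmod P$ on $[u-X,u+X]$. If $u\bmod P$ is not a slot, then (9) holds. If $u=U(e,j,b)$, then (9) holds if and only if exactly one endpoint of $(e,j)$ gives $e$ the bit $b$.*

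*Proof.* Let $p=u\bmod P$. Modulo $P$, the symbols $\xi_*,\xi_+,\xi_-$ are $0,1,-1$. All multiples of $\Lambda$ in (9) cancel, and the sum over $a$ equals $y_{p+1}-2y_p+y_{p-1}$.

By (7), a selector of phase $p'$ lands on a time congruent to $p'+D_{p'}$, so $\operatorname{sel}(u)=h(p)$. By Claim 4.3, equation (9) therefore reduces to $\operatorname{dat}(u)=\operatorname{slot}(p)$.

By (10), data symbols land only on times of the form $U(e,j,b)$. Since the slots are distinct, such a time determines $(e,j,b)$. The data symbols landing on it correspond exactly to the endpoints of $(e,j)$ that give $e$ the bit $b$. ∎

**From a run to a schedule.** Suppose that $\Phi$ has an infinite run, and take the orientation of Lemma 4.2(a). Let $Z_t$ be the word of phase $t\bmod P$ that, for $t=t(v,j)$, records the choice at $(v,j)$. By Claim 4.6 this sequence is steady.

Since $2P$ divides $A_v$, the times $t(v,2j)$ and $t(v,2j+1)$ lie in the same block $[iT,(i+1)T)$. The words of each block therefore have union $\mathcal B$, and the average energy is $Q$. Lemma 4.1(a) gives a two-way infinite schedule with $m_t=M$.

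Keep only the requests of the blocks $i\ge0$, and delay them by $2K$. Identify the requests of block $i$ with those released at time $iT$. They start no earlier than $iT+2K-1.1K\ge iT$, and they complete by time $iT+T+2K\le iT+L$. This proves part (a).

**From full memory to a running clock.** Suppose that a schedule has $\ell L$ consecutive full rounds. Put $W=2KM\ell$, so that $W+6K+1\le\ell L$ and $W\ge K\ell\ge4000PX\ell$. Lemma 4.1(b) gives a steady sequence of words on an interval $I$ of length $W$, with average energy within $4$ of $Q$. Let $I_i$ denote $I$ with $iX$ times removed from each end. Then (9) holds on $I_1$.

**Claim 4.7 (Clock).** *We have $\tau_{u+1}=\tau_u^+$ for all $u\in I_2$.*

*Proof.* In (9), the term for $a=*$ is $2P\Lambda(\tau_{u+\Delta}-\tau_u)$. Since $0\le f_\pm\le P\Lambda-12P^2$, the other terms have total absolute value less than $2P\Lambda$. Hence $\tau_{u+\Delta}=\tau_u$ on $I_1$, and times in $I_1$ that are congruent modulo $\Delta$ have the same phase.

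For $u\in I_2$ we may therefore replace $\tau_{u+\xi_\pm}$ by $\tau_{u\pm1}$. Writing $\gamma_u=\tau_{u+1}-\tau_u^+$, equation (9) gives
$$\Lambda\,|\gamma_u-\gamma_{u-1}|\le\big|y_{\tau_{u+1}}-2y_{\tau_u}+y_{\tau_{u-1}}\big|+3P\le16P^2+3P<\Lambda.$$
So $\gamma_u$ equals a constant integer $\gamma$ on $I_2$.

By Claim 4.5 and (8), the average of $\tau_u-\tau_u^+$ over $I$ has absolute value at most $0.2+4/H\le0.3$. Restricting the sum from $I$ to $I_2$ changes it by at most $4XP$. By telescoping, the restricted sum is within $P$ of $\sum_{u\in I_2}\gamma_u$. Hence
$$|\gamma|\,(W-4X)\le0.3W+5XP.$$
As $W\ge4000PX$, this forces $\gamma=0$. ∎

**From the clock to a run.** Translate time so that $\tau_t=t\bmod P$ on $I_2$. Then Claim 4.6 applies to every $u\in I_3$.

Since $0\le v+A_v\le X$, all times $t(v,j)$ of layer $j$ lie in $I_4$ whenever $[jP,jP+X]\subseteq I_4$. This holds for at least $(W-9X)/P-1\ge2\ell+1$ consecutive layers. The words at these times record a choice at every vertex of these layers.

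If an edge $(e,j)$ has both endpoints in these layers, then $U(e,j,1)\in I_3$ by (10). By Claim 4.6 its endpoints give it opposite bits. The choices thus form an orientation, and Lemma 4.2(b) gives a run $\alpha_0,\dots,\alpha_\ell$.

Finally, the words that determine $\alpha_\Pi$ occur exactly $2P\Pi$ rounds after those that determine $\alpha_0$. If the completions are $\Pi$-periodic, then $\alpha_\Pi=\alpha_0$. This proves part (b) and completes the proof of Theorem 3.5. ∎

## 5 Discussion

With simultaneous arrivals and equal prompts, MC-SF is within a constant factor of the hindsight optimum. With periodic arrivals of nearly identical requests, no efficient algorithm improves on the trivial ratio $n$ by a polynomial factor unless $\mathrm P=\mathrm{NP}$. Any extension of the guarantee of Jaillet et al. to arrivals over time therefore needs a further assumption, such as spare capacity.

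Our results are worst-case statements. The workloads request memory at the rate at which it is supplied, the loss that accumulates is an inverse-polynomial fraction of capacity, and the polynomials have very high degree. The results are thus consistent with the good empirical performance of MC-SF and with guarantees for loads bounded away from capacity.

Two questions remain. Our instances have $M\ge(s+o_{\max})^2$, and it would be useful to know how large $M$ must be, relative to the requests, before the hardness disappears. Our construction also uses a growing number of distinct output lengths. We do not know the complexity of bounded latency when that number is a fixed constant larger than one.

## References

- J. Bao (2026). Time asymmetry, clairvoyance, and the fundamental limits of optimal LLM scheduling. arXiv:2612.35423.
- F. A. Behrend (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32.
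- H. L. Bodlaender, G. Cornelissen, M. van der Wegen (2022). Problems hard for treewidth but easy for stable gonality. *WG*.
- L. Bradanini, L. Tettamanti (2026). Optimal LLM batching is NP-hard, even with identical prompts. *The Software Frontier*. As cited by Bao (2026).
- I. D'Ambrosio (2026). A tight linear deterministic competitive ratio for fully online KV-cache scheduling. arXiv:2608.16944.
- Z. Dong, J. Cao (2026). Flow-controlled scheduling for LLM inference with provable stability guarantees. arXiv:2604.11001.
- Y. Feng, Z. Yang, Y. Zhang (2026). Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996.
- M. R. Garey, D. S. Johnson (1979). *Computers and Intractability*. Freeman.
- Y. Geng, E. Sun, Z. Yang, Y. Zhang (2025). Online flow time minimization: Tight bounds for non-preemptive algorithms. arXiv:2511.03485.
- R. Impagliazzo, R. Paturi (2001). On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62.
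- P. Jaillet, J. Jiang, K. Mellou, M. Molinaro, C. Podimata, Z. Zhou (2025). Online scheduling for LLM inference with KV cache constraints. arXiv:2502.07115.
- H. Kellerer, T. Tautenhahn, G. J. Woeginger (1999). Approximability and nonapproximability results for minimizing total flow time on a single machine. *SIAM J. Comput.* 28.
- L. Kong, Q. Qi, Y. Ye, Z. Zhou (2026). Geometry-aware online scheduling for LLM serving: From theoretical bound to system practice. arXiv:2606.22327.
- S. R. Kosaraju, G. F. Sullivan (1988). Detecting cycles in dynamic graphs in polynomial time. *STOC*.
- S. Leonardi, D. Raz (2007). Approximating total flow time on parallel machines. *J. Comput. Syst. Sci.* 73.
- C. Nie, N. Si, Z. Zhou (2026). A queueing-theoretic framework for stability analysis of LLM inference with KV cache memory constraints. arXiv:2605.04595.
- J. B. Orlin (1981). The complexity of dynamic languages and dynamic optimization problems. *STOC*.
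- W. J. Savitch (1970). Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4.
- M. Wang, Y. Ye, Z. Zhou (2025). LLM serving optimization with variable prefill and decode lengths. arXiv:2508.06133.
- J. Wu et al. (2026). Starting times for identical jobs whose memory use grows until they end. arXiv:2605.00528.

## A Appendix for Section 3

### A.1 Periodic Formulas

The following facts are standard, and the second is essentially due to Orlin (1981). We include a proof for our form of clauses.

**Lemma A.1.** *Periodic formulas with the following properties can be constructed in polynomial time.*

1. *Given a 3-SAT instance: a formula with an infinite run if the instance is satisfiable, and no run of length $1$ otherwise.*
2. *Given an input to a fixed language in PSPACE: a formula with an infinite run if the input is a member, and only runs of bounded length otherwise.*
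3. *Given $r$ in unary: a formula that has an infinite run, and in whose runs $\alpha_\Pi=\alpha_0$ implies that $2^r$ divides $\Pi$.*

*Proof.* Let $\Gamma(x,x')$ be a Boolean circuit. Express $\Gamma=1$ as a 3-CNF formula, using an unprimed auxiliary variable for each gate. Add a variable $z$ and the clause $(z,z,\neg z')$, which forces $z=z'$. Replace each disjunction $a\vee b\vee c$ by the clauses $(a,b,u)$ and $(\neg u,c,z)$, with a new unprimed variable $u$.

When $z$ is false, some value of $u$ satisfies these two clauses exactly when $a\vee b\vee c$ holds. Complementing all variables preserves every clause. Hence the map $\alpha\mapsto\alpha(x)\oplus\alpha(z)$ sends runs onto the sequences whose consecutive pairs satisfy $\Gamma$.

For part 1, let $\Gamma$ test whether $x$ satisfies the instance. For part 3, let it test whether $x'=x+1\bmod 2^r$.

For part 2, take a deterministic polynomial-space machine whose configurations have $r$ bits and whose halting configurations are their own successors. Let $x$ consist of a configuration and an $r$-bit counter. The circuit requires the counter to increase by $1$ modulo $2^r$. If the new counter is nonzero, the new configuration must be the successor of the old one. If it is zero, the old configuration must be accepting and the new one initial.

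An accepting computation takes fewer than $2^r$ steps, so it gives an infinite run. Conversely, a run of length $2^{r+1}$ contains two resets of the counter, and hence an accepting computation. ∎

### A.2 Membership in PSPACE

Let $\mathcal W$ contain $d$ distinct lengths, with multiplicity vector $\omega\in\mathbb Z_{>0}^d$. A *state* lists the length and age of every request in progress. It has polynomial size. An arc between states specifies a vector $\beta\in\mathbb Z_{\ge0}^d$ of requests to start, such that the next round respects the memory limit. Label this arc $T\beta-\omega$.

We claim that bounded latency is possible exactly when there is a nonempty closed walk with total label $0$. If latency is bounded, the triple consisting of the state, the numbers of waiting requests of each length, and the time modulo $T$ takes finitely many values. The segment between two equal triples is such a walk.

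Conversely, repeat such a walk forever, omitting the requests present in its initial state. For each length, the $i$th start then occurs within a bounded time of the $i$th arrival. Delaying all starts by a large constant gives a schedule of bounded latency.

To detect the walk we use linear programming, in the spirit of Kosaraju and Sullivan (1988). Let $g$ be an exponential upper bound on the number of states. Suppose that $\Omega$ is a closed walk with label $0$. Its arcs contain a nonempty closed walk $\Omega_0$ of length at most $g^2$ that visits all states of $\Omega$. Subtracting $\Omega_0$ from a large multiple of $\Omega$ leaves a nonnegative circulation, which is a sum of simple cycles. By Carathéodory's theorem, the negative of the label of $\Omega_0$ is a nonnegative rational combination of the labels of at most $d$ of these cycles. Each of them meets $\Omega_0$.

Conversely, given a nonempty closed walk $\Omega_0$ and closed walks meeting it that satisfy such a relation, clearing denominators and splicing gives a closed walk with label $0$.

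A nondeterministic machine can therefore guess at most $d$ states, a nonempty closed walk of length at most $g^2$ through all of them, and a closed walk of length at most $g$ from each. It generates the walks one arc at a time and stores only polynomially many states, counters and label sums. It then checks the linear relation. This uses polynomial space, and nondeterministic polynomial space equals PSPACE (Savitch, 1970). ∎
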